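# Convergence of Monotone Version Spaces: Dualization Below the Fredman–Khachiyan Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a deterministic algorithm can decide whether a version space of monotone Boolean functions has converged in time

$$M^{O\left(\sqrt{\log M/\log\log M}\right)},$$

where $M$ is the number of variables plus the number of examples. If the version space has not converged, the algorithm finds an example on which its members disagree. The problem is that of testing a monotone DNF formula and a monotone CNF formula for equivalence, so the result improves the bound $M^{O(\log M/\log\log M)}$ of Fredman and Khachiyan (1996) for monotone dualization. Assuming the Exponential Time Hypothesis, the new exponent is optimal up to a constant factor. The algorithm also generates the minimal transversals of a hypergraph, and hence the general boundary set for monotone monomials, within the same incremental time bound.

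## 1 Introduction

The version space of a set of labeled examples consists of the concepts, from a fixed class, that label all of them correctly (Mitchell 1982). Mitchell represented it by its most general and most specific members, but these boundary sets can be exponentially large (Haussler 1988). Hirsh, Mishra, and Pitt (1997) showed that they are seldom needed. Classification, collapse, subset testing, and equality can all be computed from the examples by any algorithm for the consistency problem.

One operation that did not reduce to consistency was *convergence*, the test of whether exactly one concept remains. Their example was the class of monotone formulas. There consistency is easy, while convergence amounts to deciding whether a monotone DNF formula and a monotone CNF formula are equivalent. They observed that convergence therefore seems to be the harder problem, and left its complexity open.

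The same problem is known as monotone duality, and it governs the generation of minimal hypergraph transversals and the learning of monotone functions from membership queries (Eiter & Gottlob 1995; Bioch & Ibaraki 1995). Fredman and Khachiyan (1996) solved it in time $M^{O(\log M/\log\log M)}$. Later work bounded the nondeterminism it requires (Eiter, Gottlob, & Makino 2003) and gave parallel algorithms (Elbassioni 2008; Boros & Makino 2009). Polynomial time is known for restricted inputs, such as those of bounded width (Eiter & Gottlob 1995; Boros, Gurvich, & Hammer 1998) or bounded VC-dimension (Mary 2024). To our knowledge, the order of the exponent for general inputs has not been improved since 1996.

In this paper we reduce that exponent to its square root. We give a deterministic algorithm that runs in time $M^{O(\sqrt{\log M/\log\log M})}$ on all inputs. The improvement is asymptotic, and the constants are large.

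We also include a short proof that no smaller order of exponent is possible under the Exponential Time Hypothesis (ETH). The closest work here is that of Elbassioni (2026), who proves unconditional lower bounds for the Fredman–Khachiyan and other algorithms. His bound for Berge multiplication has the same exponent, and our instances, like his, involve transversals that select one vertex from each of several blocks. We claim no priority for the lower bound. The contribution of this paper is the algorithm that meets it.

The algorithm searches for an example whose label is undetermined. Rather than branch on one variable at a time, it fixes a random-looking example $z$ and considers the undetermined example $x$ nearest to $z$. Flipping any bit of $x$ toward $z$ determines the label, and the training examples responsible for these flips must overlap in a rigid pattern. We use that pattern to show that one of a short list of sets separates the bits where $x$ is below $z$ from those where it is above. The list is computed before $z$ is chosen. As a result, guessing the separator eliminates the wide terms on one part of the variables and the wide clauses on the rest. A few such steps leave an instance narrow enough for known methods.

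The separators are weighted votes, in the manner of Winnow (Littlestone 1988) and entropy-regularized boosting (Warmuth, Glocer, & Vishwanathan 2008). The covering argument behind them is related to Yannakakis's (1991) protocol for separating cliques from independent sets.

We first study nearest undetermined examples and construct the separators (Section 3). We then give the convergence test (Section 4) and the matching lower bound (Section 5). We close with consequences for two concept classes (Section 6).

## 2 Definitions and Notation

Let $V$ be a set of Boolean variables. We identify an example with the set of variables that it sets to 1. A concept is *monotone* if every superset of a positive example is positive. Given positive examples $P$ and negative examples $N$, put

$$A=P,\qquad B=\{V\setminus y: y\in N\}.$$

We call the members of $A$ *terms* and the members of $B$ *clauses*. Some monotone concept is consistent with the data exactly when no positive example is contained in a negative one, that is, when every term meets every clause. This can be checked in polynomial time.

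**Definition 2.1** *An* instance *is a triple $(V,A,B)$ in which every term meets every clause. A* witness *is a set $x\subseteq V$ that contains no term and meets every clause.*

The smallest consistent concept accepts the sets that contain a term. The largest accepts the sets that meet every clause. Thus the witnesses are the examples with undetermined labels, and the version space has converged if and only if there is no witness.

The *term width* of an instance is the largest size of a term, and *clause width* is defined likewise. Exchanging $A$ and $B$ complements the witnesses.

To *restrict* an instance, set some variables to 1 and some to 0. Delete each term containing a 0 and each clause containing a 1, and remove the assigned variables from the remaining terms and clauses. The result is an instance on the *free* variables. Its witnesses correspond to the original witnesses that agree with the assignment.

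**Definition 2.2** *A list of restrictions of an instance is* complete *if, whenever the instance has a witness, some restriction on the list has one.*

Let $M=|V|+|A|+|B|$ for the input instance. With logarithms to base 2, put

$$L=\lceil\log M\rceil,\qquad s=\left\lceil\sqrt{L/\log L}\right\rceil,\qquad h=s\lceil\log L\rceil,$$

$$k=\lceil L^{1/10}\rceil,\qquad j=\lceil 40k\ln L\rceil .$$

These values stay fixed when we pass to restrictions. Our target running time is $M^{O(s)}$. We assume that $L$ exceeds a suitable absolute constant, since smaller inputs can be solved by exhaustive search. In particular,

$$j+1\le s,\qquad hs\ge L,\qquad \left(1-\tfrac1{2k}\right)^j\le L^{-20},\qquad (2k)^{40s}>2L^{12}2^h. \tag{1}$$

The last inequality follows from $(2k)^{40s}\ge L^{4s}$ and $2^h\le(2L)^s$.

A *piece* of an instance is the empty set, a singleton, or a term or clause with one element removed. There are at most $M^2$ pieces. We write $\mathcal U$ for the family of unions of at most $40s$ pieces, so $|\mathcal U|\le M^{80s}$. For a nonnegative vector $\nu$ indexed by variables, $\nu(X)$ denotes $\sum_{v\in X}\nu_v$.

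## 3 Nearest Witnesses and Separators

Fix $z\subseteq V$, and let $x$ be a witness at minimum Hamming distance from $z$. Write

$$I=x\setminus z,\qquad Z=z\setminus x$$

for the ones and the zeros of $x$ at which it differs from $z$.

For $v\in Z$, the set $x\cup\{v\}$ is not a witness. It therefore contains a term of the form $E_v\cup\{v\}$ with $E_v\subseteq x$. For $u\in I$, the set $x\setminus\{u\}$ is not a witness. It therefore misses a clause of the form $D_u\cup\{u\}$ with $D_u\cap x=\emptyset$. Fix such sets $E_v$ and $D_u$. All of them are pieces.

Say that $Z$ is *$\varepsilon$-dominated* if, for every nonnegative weighting of $Z$, some $D_u$ leaves at most an $\varepsilon$ fraction of the weight uncovered. Define domination of $I$ in the same way, using the sets $E_v$.

**Proposition 3.1** *Suppose that $I$ and $Z$ are nonempty.*

1. *For all $u\in I$ and $v\in Z$, either $u\in E_v$ or $v\in D_u$.*
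2. *For $0<\varepsilon<1$, either $Z$ is $\varepsilon$-dominated or $I$ is $(1-\varepsilon)$-dominated.*
3. *If $Z$ is $\varepsilon$-dominated, then for any weighting of $Z$, some union of $i$ sets $D_u$ leaves at most an $\varepsilon^i$ fraction uncovered. In particular, any subset of $Z$ with fewer than $\varepsilon^{-i}$ elements is covered by $i$ such sets. The same holds for $I$ and the sets $E_v$.*

**Proof:** The term $E_v\cup\{v\}$ meets the clause $D_u\cup\{u\}$. A common element in $x$ must be $u$, and a common element outside $x$ must be $v$. This proves part 1.

If $I$ is not $(1-\varepsilon)$-dominated, there is a probability distribution $\pi$ on $I$ with $\pi(E_v)<\varepsilon$ for all $v\in Z$. Draw $u$ from $\pi$. By part 1, each $v\in Z$ lies outside $D_u$ with probability less than $\varepsilon$. Averaging over any weighting of $Z$ gives part 2.

Part 3 follows by applying the definition repeatedly to the weight not yet covered. ∎

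We next say in what sense $z$ must look random. Call $z$ *$p$-balanced* for a vector $\nu\in[0,1]^V$ if

$$|\nu(z)-p\,\nu(V)|\le 0.01\,p\,\nu(V)+L^2 .$$

Balance for a set means balance for its indicator vector. If $p\le1/2$ and $z$ is $p$-balanced for a set $Q$, then

$$Q\subseteq z\ \Rightarrow\ |Q|\le 3L^2,\qquad\qquad Q\cap z=\emptyset\ \Rightarrow\ |Q|\le 2L^2/p. \tag{2}$$

A balanced set can be found by the method of pessimistic estimators (Raghavan 1988).

**Proposition 3.2** *Let $p\in[1/M,1/2]$ be a power of $1/2$. Suppose we are given $M^{O(s)}$ rational vectors in $[0,1]^V$, each of bit length $M^{O(1)}$, and a family $\mathcal W$ of $M^{O(s)}$ sets with $\sum_{W\in\mathcal W}p^{|W|}\le1/2$. In time $M^{O(s)}$ we can find a set $z$ that is $p$-balanced for all the vectors and contains no member of $\mathcal W$.*

**Proof:** Let $m$ be the number of vectors and let $\eta=1/200$. Put each variable in $z$ independently with probability $p$. For each vector $\nu$ and each sign, the quantity

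$$G^\pm_\nu=\prod_{v\in z}(1\pm\eta\nu_v)\Big/\prod_{v\in V}(1\pm\eta p\nu_v)$$

has expectation 1. Add these $2m$ quantities, divide by $8m$, and add the number of members of $\mathcal W$ contained in $z$. The total has expectation at most $3/4$. Its conditional expectations can be computed exactly, so we can fix the variables one at a time and keep it below 1.

The resulting $z$ contains no member of $\mathcal W$, and every $G_\nu^\pm$ is at most $8m$. Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$,

$$(1-\eta)\nu(z)\le p\nu(V)+\frac{\ln 8m}{\eta},\qquad (1+\eta)\nu(z)\ge p\nu(V)-\frac{\ln 8m}{\eta}.$$

These inequalities give balance, because $\ln 8m=O(sL)=o(L^2)$. ∎

The following theorem is the main step. Its force lies in the fact that the family $\mathcal S$ does not depend on $z$.

**Theorem 3.1** *Suppose that $p=1/2$, or that $p=2^{-h}$ and the term width is at most $4L^2$. In time $M^{O(s)}$ we can compute a family $\mathcal S$ of subsets of $V$ and a list $\mathcal T$ of vectors in $[0,1]^V$ with the following property. If $z$ is $p$-balanced for every vector in $\mathcal T$, and $x$ is a witness nearest to $z$, then some $S\in\mathcal S$ contains $Z$ and is disjoint from $I$.*

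**Proof:** We call such an $S$ a *separator*.

*The construction.* Let $R=L^4/p$. A *guess* is a tuple $(\kappa,K,X,Y)$ with $\kappa\in\{1,1/k\}$ and $K,X,Y\in\mathcal U$. For $\lambda,\mu\in[0,1]^V$ and a piece $f$, define

$$a(f)=\frac{0.6\kappa\,\lambda(V)-\lambda(V\setminus f)+0.1\,\mu(V)-\mu(f)}{R},$$

$$\Phi_K(\lambda,\mu)=\ln\sum_{f:\ f\cap K=\emptyset}e^{a(f)} .$$

The sum runs over pieces, and it always includes the empty piece. The *value* of the guess is the minimum of $\Phi_K$ over $\lambda$ supported on $X$ and $\mu$ supported on $Y$.

The function $\Phi_K$ is convex, and its partial derivatives have absolute value at most $1/R$. Projected gradient descent therefore finds, in time $M^{O(1)}$, a feasible rational pair $(\lambda,\mu)$ at which $\Phi_K$ is within $1/L$ of the value. We call this pair the *solution* of the guess.

The solution defines a distribution $\beta$ on the pieces disjoint from $K$, with $\beta(f)$ proportional to $e^{a(f)}$. Let $\mathrm{miss}(v)$ be the probability under $\beta$ that $v\notin f$. By approximating these probabilities, compute a *vote set* $S_0$ that contains every $v$ with $\mathrm{miss}(v)\le0.7\kappa$ and no $v$ with $\mathrm{miss}(v)\ge0.8\kappa$.

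Let $\mathcal S$ consist of the sets $(S_0\cup U)\setminus U'$ and their complements, where $S_0$ is empty or the vote set of a guess, and $U,U'\in\mathcal U$. Let $\mathcal T$ contain, for every solution $(\lambda,\mu)$ and every $U\in\mathcal U$, the vectors $\lambda$ and $\mu$ with their coordinates in $U$ replaced by zero. All of this takes time $M^{O(s)}$.

*Two cases.* Now fix $z$ and $x$ as in the statement. If $I$ or $Z$ is empty, then $V$ or $\emptyset$ is a separator, so assume that neither is.

When $p=1/2$, we may assume that $Z$ is $\frac12$-dominated. Indeed, one of $Z$ and $I$ is, by Proposition 3.1. Exchanging $A$ with $B$ and complementing $x$ and $z$ exchanges $I$ with $Z$. It preserves the pieces and $\frac12$-balance, and $\mathcal S$ is closed under complement.

If $Z$ is $\frac1{2k}$-dominated, we are in the *lopsided case* and put $\kappa=1/k$.

Otherwise $I$ is $(1-\frac1{2k})$-dominated. If $p=2^{-h}$, then $|I|\le 2k\cdot4L^2$, so $j$ sets $E_v$ cover $I$, and the complement of their union is a separator. What remains is the *even case*, in which $p=1/2$, the set $Z$ is $\frac12$-dominated, and $I$ is $(1-\frac1{2k})$-dominated. There we put $\kappa=1$. In both cases $Z$ is $\frac\kappa2$-dominated.

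Call a guess with this $\kappa$ *honest* if

- $K\subseteq x$,
- $X$ is a union of at most $j+1$ sets $D_u$, and
- $Y$ is a union of at most $j+1$ sets $E_v$, with $Y=\emptyset$ in the lopsided case.

Call it *short* if these conditions hold with $j$ in place of $j+1$. An honest guess has $X\cap z\subseteq Z$ and $Y\setminus z\subseteq I$.

Balance enters through one inequality. Let $\nu$ be either vector of a solution, let $U\in\mathcal U$, and let $\varepsilon\le1/2$. Then

$$\nu(z\setminus U)\le\varepsilon\,\nu(z)\quad\Rightarrow\quad \nu(V\setminus U)\le1.04\,\varepsilon\,\nu(V)+2R/L^2. \tag{3}$$

This holds because the hypothesis gives $0.99p\,\nu(V\setminus U)-L^2\le\varepsilon(1.01p\,\nu(V)+L^2)$. When $p=1/2$, (3) also holds with $V\setminus z$ in place of $z$.

*Step 1. Every honest guess has value at least $-1$, and its solution satisfies $\lambda(V)+\mu(V)\le25kLR$.*

The part of $\lambda$ inside $z$ is supported on $Z$. Hence some $D_u$ has $\lambda(z\setminus D_u)\le\frac\kappa2\lambda(z)$. This piece is disjoint from $x$, and so from $K$ and $Y$. By (3),

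$$\Phi_K(\lambda,\mu)\ \ge\ a(D_u)\ \ge\ \frac{0.08\kappa\,\lambda(V)+0.1\,\mu(V)}{R}-\frac2{L^2}.$$

On the other hand, $\Phi_K(\lambda,\mu)\le\Phi_K(0,0)+1/L\le1.5L$. Both claims follow.

For $K\in\mathcal U$ with $K\subseteq x$, let $m(K)$ be the least value of a short guess that uses $K$. Then $-1\le m(K)\le1.5L$, and enlarging $K$ cannot increase $m(K)$.

*Step 2. Every honest guess that uses $K$ has value at least $m(K)-2/L$.*

Let $(\lambda,\mu)$ be its solution. By Proposition 3.1 and (1), some union $X'$ of $j$ sets $D_u$ has $\lambda(z\setminus X')\le L^{-20}\lambda(z)$. In the even case, some union $Y'$ of $j$ sets $E_v$ likewise covers all but an $L^{-20}$ fraction of the weight of $\mu$ outside $z$. In the lopsided case $\mu=0$, and we take $Y'=\emptyset$.

Replace $\lambda$ by zero outside $X'$, and $\mu$ by zero outside $Y'$. By (3) and Step 1, the weight removed is at most

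$$1.04\,L^{-20}\cdot25kLR+4R/L^2\ \le\ R/L .$$

So $\Phi_K$ rises by at most $1/L$. The new pair is feasible for the short guess $(\kappa,K,X',Y')$, and the original pair was within $1/L$ of optimal. This proves the claim.

For each $K$, fix a short guess of value $m(K)$, and write $S_0(K)$ for its vote set.

*Step 3. We have $|Z\setminus S_0(K)|<L^2R$. In the even case, also $|I\cap S_0(K)|<L^2R$.*

Let $(\lambda,\mu)$ and $\beta$ belong to the fixed guess. Let $Z'$ consist of the elements $v\in Z\setminus S_0(K)$ with $\lambda_v\le1/2$. Suppose that some $D_u$ contains a set $Q$ of $R$ elements of $Z'$.

Increase $\lambda$ by $\eta=\kappa/20$ on $Q$. This adds $\eta g(f)$ to $a(f)$, where

$$g(f)=0.6\kappa-|Q\setminus f|/R\ \in[-1,1].$$

Every $v\in Q$ has $\mathrm{miss}(v)>0.7\kappa$, so $\mathbf E_\beta\, g\le-0.1\kappa$. The change in $\Phi_K$ is therefore

$$\ln\mathbf E_\beta\, e^{\eta g}\ \le\ \eta\,\mathbf E_\beta\, g+\eta^2\ \le\ -\kappa^2/400\ <\ -3/L .$$

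Thus the honest guess obtained by adding $D_u$ to $X$ has value less than $m(K)-2/L$. This contradicts Step 2.

So every $D_u$ contains fewer than $R$ elements of $Z'$. Some $D_u$ contains half of $Z'$, and hence $|Z'|<2R$. By Step 1, at most $50kLR$ variables have $\lambda_v>1/2$. This gives the first bound.

In the even case, let $I'$ consist of the elements $u\in I\cap S_0(K)$ with $\mu_u\le1/2$. If some $E_v$ contains a set $Q$ of $R$ of them, increase $\mu$ by $\eta$ on $Q$. Now $g(f)=0.1-|Q\cap f|/R$. Its mean is at most $-0.1$, because $\mathrm{miss}(u)<0.8$ on $Q$, and we reach the same contradiction. Domination gives $|I'|<2kR$, and at most $50kLR$ variables have $\mu_u>1/2$. This gives the second bound.

*Step 4. The even case.*

Take $K=\emptyset$. Here $L^2R=2L^6<L^{20}$. By Step 3, a union $U$ of $j$ sets $D_u$ covers $Z\setminus S_0(K)$, and a union $U'$ of $j$ sets $E_v$ covers $I\cap S_0(K)$. Since $U$ is disjoint from $x$ and $U'\subseteq x$, the set $(S_0(K)\cup U)\setminus U'$ is a separator.

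*Step 5. The lopsided case.*

If $s$ of the sets $D_u$ cover $Z$, their union is a separator. Assume that this does not happen. Then for any $u_1,\dots,u_s\in I$, some $v\in Z$ lies outside all the sets $D_{u_i}$. By Proposition 3.1, the single piece $E_v$ contains all of $u_1,\dots,u_s$.

Start with $K=\emptyset$. As long as there is an element $u\in I\cap S_0(K)$, add it to $K$. For the solution $(\lambda,\mu)$ that defines $S_0(K)$ we have $\mathrm{miss}(u)<0.8/k$, and so

$$m(K\cup\{u\})\ \le\ \Phi_K(\lambda,\mu)+\ln\mathrm{miss}(u)\ \le\ m(K)-\ln k .$$

After every $s$ additions, enlarge $K$ by one set $E_v$ containing those $s$ elements. This keeps $K\subseteq x$ and does not increase $m(K)$.

After $t$ additions, $K$ is a union of at most $t/s+s$ pieces. So $K$ stays in $\mathcal U$ for at least $30s^2$ additions. But $m(K)$ lies in $[-1,1.5L]$, and $25s^2\ln k>1.5L+1$. The process therefore stops before $25s^2$ additions, with $I\cap S_0(K)=\emptyset$.

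Finally, $|Z\setminus S_0(K)|<L^2R\le L^62^h<(2k)^{40s}$. Since $Z$ is $\frac1{2k}$-dominated, a union $U$ of $40s$ sets $D_u$ covers these elements. Then $S_0(K)\cup U$ is a separator. ∎

## 4 Testing Convergence

We now describe three operations on instances and then combine them.

**Narrow Instances:** The following bounds are known (Eiter & Gottlob 1995; Boros, Gurvich, & Hammer 1998; Gaur & Krishnamurti 2000). We include the short proofs.

**Proposition 4.1** *Let $w\ge1$. We can find a witness, or report that there is none, in time $M^{O(w)}$ if the term width is at most $w$, and in time $2^{w^2}M^{O(1)}$ if both widths are at most $w$.*

**Proof:** If some term or clause is empty, there is no witness. Otherwise, $V$ is a witness if there are no terms, and $\emptyset$ is a witness if there are no clauses.

In the remaining case, a minimal witness $x$ is nonempty, and for $u\in x$ there is a clause $C$ with $C\cap x=\{u\}$. Branch on the pair $(C,u)$, setting $u$ to 1 and the rest of $C$ to 0. Every surviving term contains $u$, so the term width falls. This gives the first bound.

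For the second, branch on all assignments to the variables of one term. Every clause meets that term, so the clause width falls. ∎

**Assigning One Side of a Cut:** Suppose the terms are narrow on one side of a cut and the clauses are fairly narrow on the other. Then we can afford to assign all the variables on one of the two sides.

**Proposition 4.2** *Let $z\subseteq V$. Suppose that $|T\setminus z|\le L^{12}$ for all terms $T$, and $|C\cap z|\le b$ for all clauses $C$, where $1\le b\le L^{12}2^h$. Let $i$ be the least integer with $(2k)^i>2b$. The following restrictions form a complete list.*

1. *For each union $U$ of at most $j$ pieces, set $U$ to 1 and all other variables outside $z$ to 0.*
2. *For each union $U$ of at most $i$ pieces, set $U$ to 0 and all other variables inside $z$ to 1.*

*Each such $U$ belongs to $\mathcal U$, and the length of the list is $M^{O(j+\log b/\log L)}$, which is at most $M^{O(s)}$.*

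**Proof:** Let $x$ be a witness nearest to $z$. If $I$ or $Z$ is empty, take $U=\emptyset$. Otherwise apply Proposition 3.1 with $\varepsilon=1/(2k)$.

If $I$ is $(1-\varepsilon)$-dominated, then $|I|\le2kL^{12}<L^{20}$. So $j$ sets $E_v$ cover $I$, and $x$ agrees with the restriction of the first kind given by their union.

If $Z$ is $\varepsilon$-dominated, then $|Z|\le2b$. So $i$ sets $D_u$ cover $Z$, and $x$ agrees with a restriction of the second kind.

The size claims follow from (1) and $\log k\ge0.1\log L$. ∎

**Narrowing a Wide Instance:** The separators produce a cut of the kind just described.

**Proposition 4.3** *Under the hypothesis of Theorem 3.1, we can compute in time $M^{O(s)}$ a complete list of restrictions, each of which has*

1. *clause width at most $2L^2/p$, or*
2. *term width at most $3L^2$, and less than $4s$ if $p=2^{-h}$.*

**Proof:** Compute $\mathcal S$ and $\mathcal T$. Use Proposition 3.2 to find a set $z$ that is $p$-balanced for $\mathcal T$ and for all the sets $T\cap S$ and $C\setminus S$, where $T\in A$, $C\in B$, and $S\in\mathcal S$. If $p=2^{-h}$, also require that $z$ contain no $4s$ elements of a single term. This requirement is allowed, because

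$$M(4L^2)^{4s}p^{4s}\le M2^{-2hs}\le1/2 .$$

For each $S\in\mathcal S$, set $z\setminus S$ to 1 and $S\setminus z$ to 0. When $S$ is a separator, the nearest witness agrees with this assignment. These restrictions therefore form a complete list.

In each of them, the free variables fall into two parts,

$$V_0=S\cap z,\qquad V_1=V\setminus(S\cup z).$$

A surviving term $T$ has $T\cap S\subseteq z$, so $|T\cap V_0|\le3L^2$ by (2). A surviving clause $C$ has $(C\setminus S)\cap z=\emptyset$, so $|C\cap V_1|\le2L^2/p$.

Apply Proposition 4.2 to each restricted instance, with $V_1$ in the role of $z$. In every resulting instance, the free variables lie within $V_1$ or within $V_0$. The former gives outcome 1. The latter gives outcome 2, since $V_0\subseteq z$. ∎

**Convergence:** We can now prove the main result.

**Theorem 4.1** *There is a deterministic algorithm that, given an instance, finds a witness or reports that there is none in time $M^{O(\sqrt{\log M/\log\log M})}$. Hence convergence for monotone concepts, and equivalence of a monotone DNF formula and a monotone CNF formula, can be decided within this time.*

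**Proof:** Each of four stages replaces an instance by a complete list of restrictions. We show that each stage takes time $M^{O(s)}$ per instance, including the time to write its list. The total time is then $M^{O(s)}$.

*Stage 1.* Apply Proposition 4.3 with $p=1/2$. In each resulting instance, one of the two widths is at most $4L^2$. Exchange $A$ and $B$ if necessary, so that it is the term width.

*Stage 2.* Apply Proposition 4.3 with $p=2^{-h}$. Solve the instances of term width less than $4s$ by Proposition 4.1. The others have term width at most $4L^2$ and clause width at most $b_0=2L^22^h$.

*Stage 3.* Suppose the current bound $b$ on the clause width exceeds $L^{12}$. Let $p$ be the power of $1/2$ with $b^{-1/2}\le p<2b^{-1/2}$. Find a set $z$ that is $p$-balanced for all sets $C\setminus U$ with $C\in B$ and $U\in\mathcal U$, and apply Proposition 4.2.

In a restriction of the first kind, the free variables lie in $z$, so the clause width is at most $1.01pb+L^2$. In a restriction of the second kind, $U$ is assigned and every surviving clause has $(C\setminus U)\cap z=\emptyset$. By (2), the clause width is then at most $2L^2/p$. Both bounds are at most $2L^2\sqrt b\le b^{3/4}$.

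Replace $b$ by $b^{3/4}$ and repeat until $b\le L^{12}$. There are $O(\log L)$ rounds, and $\log b$ decreases geometrically. The number of instances produced is therefore

$$M^{O(j\log L+\log b_0/\log L)}=M^{O(s)},$$

and each is processed in time $M^{O(s)}$.

*Stage 4.* Both widths are now at most $L^{12}$. Put $r=\lceil L^{1/3}\rceil$ and $w=\lceil3L^{2/3}\rceil$. Color the variables with strings in $\{0,1\}^r$ so that no term or clause has $w$ variables of one color. Under a uniformly random coloring, the expected number of violations is at most

$$ML^{12w}2^{-r(w-1)}<1 .$$

There are $M^{O(1)}$ possible violations, so conditional expectations find such a coloring in polynomial time.

Apply Proposition 4.2 a total of $r$ times. In the $i$th application, let $z$ consist of the free variables whose color has $i$th bit 1. This produces $M^{O(rj)}$ instances, and $rj=O(L^{13/30}\log L)=O(s)$. In each of them all free variables have the same color, so both widths are less than $w$. Proposition 4.1 solves each in time $2^{O(L^{4/3})}\le M^{O(s)}$.

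Any witness found is carried back to the input by undoing the restrictions and the exchange. ∎

## 5 A Matching Lower Bound

ETH asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas on $n$ variables cannot be decided in time $O(2^{\delta n})$ (Impagliazzo & Paturi 2001).

**Theorem 5.1** *Assuming ETH, convergence for monotone concepts cannot be decided in time $M^{o(\sqrt{\log M/\log\log M})}$.*

**Proof:** Let $\varphi$ be a 3-CNF formula on $n$ variables, with $n$ large. To avoid confusion we call its clauses *constraints*. We may assume that its $m$ constraints are distinct and nonempty and that every variable occurs, so $n/3\le m\le8n^3$.

Let $q$ be a power of 2 with $8n^3\le q<16n^3$, and index the constraints by distinct elements of $\mathbb F_q$. Put $t=\lceil(n/\log n)^{1/3}\rceil$. Divide the variables of $\varphi$ into $g\le t^2$ groups of $t\log q$ each, padding the last group. Regard an assignment to a group as a polynomial over $\mathbb F_q$ of degree less than $t$.

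The *block* $\Gamma_i$ has one element for each assignment, to the at most three groups touched by constraint $i$, that satisfies that constraint. Let $V$ be the disjoint union of the blocks, so $|V|\le mq^{3t}$.

For each constraint $i$ and each $c\in\mathbb F_q^g$, form a clause $C_{i,c}$. It consists of $\Gamma_i$, together with every element of $V$ that gives some group $\ell$ a polynomial $Q$ with $Q(i)\ne c_\ell$. Let the terms be all sets of at most $2t$ elements that meet every clause. This is an instance. Its size, and the time to construct it, are $2^{O(t^2\log n)}$.

Say that $x\subseteq V$ *serves* $i$ if it meets $C_{i,c}$ for all $c$. This happens exactly when

- $x$ meets $\Gamma_i$, or
- two elements of $x$ give some group polynomials that differ at $i$.

Either condition clearly suffices. If both fail, let $c_\ell$ be the common value at $i$ of the polynomials that $x$ gives group $\ell$, or any value if there are none. Then $x$ misses $C_{i,c}$. In particular, whenever $x$ serves $i$, some subset of $x$ of size at most two does.

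Let $x$ be a witness, so that it serves every $i$. Suppose two of its elements give one group different polynomials. These polynomials agree at no more than $t-1$ points, so the pair serves all but $t-1$ constraints. Adding at most two elements of $x$ for each of those gives a term contained in $x$, which is impossible. So the elements of $x$ are mutually consistent. It follows that $x$ meets every block, and $\varphi$ is satisfiable.

Conversely, a satisfying assignment selects one element from each block. This set serves every $i$, and no proper subset does. Since $m>2t$, it contains no term and is a witness.

Finally, $\log M=O(t^2\log n)$ implies $\sqrt{\log M/\log\log M}=O(t)$. An algorithm with the stated running time would decide $\varphi$ in time $2^{o(t^3\log n)}=2^{o(n)}$. ∎

## 6 Example Concept Classes

**Monotone Monomials:** Identify a monomial with its set of variables, and let $y_0$ be the intersection of the positive examples. A monomial is consistent exactly when it lies within $y_0$ and meets $y_0\setminus y$ for every negative example $y$. The general boundary set $G$ is thus the family of minimal transversals of the hypergraph $B=\{y_0\setminus y:y\in N\}$. Every hypergraph arises in this way.

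Let $A$ be the part of $G$ found so far. The instance $(y_0,A,B)$ has a witness if and only if $A\ne G$, and shrinking a witness to a minimal transversal gives a new member of $G$. By Theorem 4.1, we can produce another member, or recognize that $G$ is complete, in time $M^{O(\sqrt{\log M/\log\log M})}$. Here $M$ counts the variables, the examples, and the members already found.

Under ETH this exponent is optimal even for the total time, with $M$ counting all of $G$. For the clauses in Theorem 5.1, $\varphi$ is unsatisfiable exactly when every minimal transversal has at most $2t$ elements. In that case a generator with an exponent of smaller order would halt within $2^{o(n)}$ steps. For any fixed $\delta>0$, running it for $2^{\delta n}$ steps and inspecting its output would then decide $\varphi$ for all large $n$.

**Monotone Formulas with Membership Queries:** A learner that chooses its own examples can drive the version space to convergence, following Bioch and Ibaraki (1995). It finds a witness and asks for its label. With at most $|V|$ further queries, it shrinks a positive witness to a new minimal positive example, or enlarges a negative one to a new maximal negative example.

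Let $M$ be $|V|$ plus the numbers of prime implicants and prime implicates of the target. There are at most $M$ rounds. By Theorem 4.1, every monotone function can therefore be identified exactly, from at most $(|V|+1)M$ membership queries, in time $M^{O(\sqrt{\log M/\log\log M})}$.

## References

Bioch, J. C., and Ibaraki, T. 1995. Complexity of identification and dualization of positive Boolean functions. *Information and Computation* 123(1):50–63.

Boros, E.; Gurvich, V.; and Hammer, P. L. 1998. Dual subimplicants of positive Boolean functions. *Optimization Methods and Software* 10:147–156.

Boros, E., and Makino, K. 2009. A fast and simple parallel algorithm for the monotone duality problem. In *Proceedings of ICALP 2009*.

Eiter, T., and Gottlob, G. 1995. Identifying the minimal transversals of a hypergraph and related problems. *SIAM Journal on Computing* 24(6):1278–1304.

Eiter, T.; Gottlob, G.; and Makino, K. 2003. New results on monotone dualization and generating hypergraph transversals. *SIAM Journal on Computing* 32(2):514–537.

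Elbassioni, K. 2008. On the complexity of monotone dualization and generating minimal hypergraph transversals. *Discrete Applied Mathematics* 156(11):2109–2123.

Elbassioni, K. 2026. Unconditional lower bounds for the Fredman–Khachiyan (and other) algorithms for monotone Boolean duality testing. arXiv:2610.34474.

Fredman, M. L., and Khachiyan, L. 1996. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms* 21(3):618–628.

Gaur, D. R., and Krishnamurti, R. 2000. Self-duality of bounded monotone Boolean functions and related problems. In *Proceedings of ALT 2000*.

Haussler, D. 1988. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence* 36:177–221.

Hirsh, H.; Mishra, N.; and Pitt, L. 1997. Version spaces without boundary sets. In *Proceedings of AAAI-97*.

Impagliazzo, R., and Paturi, R. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62(2):367–375.

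Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2(4):285–318.

Mary, A. 2024. Enumeration of minimal transversals of hypergraphs of bounded VC-dimension. arXiv preprint.

Mitchell, T. 1982. Generalization as search. *Artificial Intelligence* 18:203–226.

Raghavan, P. 1988. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences* 37(2):130–143.

Warmuth, M. K.; Glocer, K. A.; and Vishwanathan, S. V. N. 2008. Entropy regularized LPBoost. In *Proceedings of ALT 2008*.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3):441–466.
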